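# The Value of Advance Notice in Truthful Pay-Per-Click Auctions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Devanur and Kakade gave a truthful pay-per-click auction that learns the click-through rates (CTRs), lets values change arbitrarily over $T$ rounds, and earns within $\tilde O(T^{2/3})$ of the Vickrey revenue. We ask what the auctioneer gains if the bids are handed in $W$ rounds ahead.

When one advertiser has an unknown CTR, as in the hard instances of Devanur and Kakade, we show that the optimal regret is $\min\{T^{2/3},T/\sqrt W\}$, up to a factor $T^{o(1)}$. So notice shorter than $T^{2/3}$ rounds is worthless, while full notice removes the polynomial price of truthfulness. When all CTRs are unknown, full notice gives regret $\tilde O(T^{3/5})$. Our auctions are exactly truthful in expectation, for every vector of CTRs. If truthfulness is required for every click sequence, no amount of notice helps.

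**Keywords:** Pay-per-click, Truthful, Regret, Multi-armed bandit, Advance notice.

## 1. INTRODUCTION

The value of a click moves with promotions, opening hours and stock, and an advertiser often knows these movements well ahead of time. The main model of Devanur and Kakade [9] allows for changing values by collecting a fresh bid in every round. In it they prove that $T^{2/3}$ is the right order of regret for their class of truthful auctions, where ordinary bandit algorithms achieve $T^{1/2}$.

They also study a static model, with one bid per advertiser. The static model differs in two respects: the values are constant, and the auction learns them early. Randomization is now known to close the gap in that model [3]. It is natural to separate the two features. Suppose the values stay arbitrary, but the bids must be booked in advance. Is that notice worth anything, and how much of it is needed?

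There are reasons to expect that it is worth nothing. Early bids carry no information about the CTRs. They also leave each advertiser with $T$ private parameters, so the monotonicity arguments of the static model do not apply. We show that notice nevertheless changes the exponent of the regret.

### 1.1 Summary

In a truthful auction, an advertiser's vector of expected clicks is the gradient of a convex function of her bids. Mixed partial derivatives commute. So if her bid in round $s$ affects her allocation in a later round $t$, then her bid in round $t$ must affect her allocation in round $s$ by the same amount. An auction that learns from the impressions it sells creates the first effect. Only an auction that sees the later bid in time can supply the second. This observation gives our lower bound.

The main work is to supply the second effect. The required correction in round $s$ depends on who will win round $t$, and hence on estimates more accurate than those available in round $s$.

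We therefore draw at random one of several auctions, called *worlds*. World 0 is the likely one, and it learns quickly. World 1 is rare, so it can afford to explore more, and it deliberately uses less precision than it has. With this surplus knowledge it computes and delivers the corrections for world 0. The learning of world 1 is corrected by the still rarer world 2, and so on. The last world is rare enough to learn everything by free exploration. With $L$ correcting worlds, the exponent of the regret is $(L+2)/(2L+3)$.

We can take any $L$ when one CTR is unknown, and $L=1$ in general. With several unknown CTRs we do not determine the optimal exponent under full notice, but we place it in $[1/2,3/5]$.

### 1.2 Related Work

Babaioff, Sharma and Slivkins [4] prove welfare analogues of the results of [9]. They also use a rare exploration event to make expected *payments* exactly right. Our last world plays a similar role for allocations. Babaioff, Kleinberg and Slivkins [3] obtain welfare regret $\tilde O(\sqrt T)$ with a randomized truthful auction, and Hu and Simchi-Levi [12] extend this to adversarial clicks. Both results need constant values.

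The closest work on multi-parameter bidders is [2], where an advertiser has several ads. It shows that a cyclically monotone allocation rule can be priced from the observed clicks, a result we use. It gives such a rule that improves on random allocation, but no sublinear regret bound.

For changing values, regret $\tilde O(\sqrt T)$ is known when truthfulness is required only within each round [10, 15]. Chen, Feng and Zhao [7] reach that rate with approximate truthfulness in a procurement model. Dynamic pivot mechanisms [5] need a prior on the CTRs. Choi and Sayedi [8] analyze how a new advertiser and an incumbent distort their bids to influence learning. We know of no earlier exactly truthful auction with regret $o(T^{2/3})$ for arbitrary changing values, and of no earlier study of notice in this problem.

We borrow three further tools: inverse-gap exploration [1, 11], debiasing by a randomly chosen level of accuracy [13], and rounding under two laminar families of constraints [6].

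## 2. THE MODEL

One slot is sold in each of $T$ rounds to $n\ge2$ advertisers. Advertiser $i$ has a private value $v_i^t\in[0,1]$ per click in round $t$, and bids $b_i^t\in[0,1]$. Each time her ad is shown it is clicked independently with probability $\rho_i$. The auction observes clicks only on the ads it shows. There are $\nu\ge1$ *new* advertisers, whose CTRs are unknown. The others are *established*, with known positive CTRs. In [9], $\nu=n$.

An auction has *notice* $W\in\{1,\dots,T\}$ if, when it allocates round $t$, it holds the bids for rounds up to $t+W-1$ and no others. Thus $W=1$ is the timing of [9], and $W=T$ is *full notice*. The auction may randomize, leave the slot empty, and settle payments at the end.

Fix the CTRs. Let $x_i^t(b)$ be the probability that $i$ is shown in round $t$, and let $p_i(b)$ be her expected total payment. The auction is *truthful* if, for all CTRs and all $i$, $v_i$ and $b_{-i}$, the bid $b_i=v_i$ maximizes $\rho_i\langle v_i,x_i(b)\rangle-p_i(b)$, and $p_i(0,b_{-i})=0$. It is *click-wise truthful* if the same holds conditionally on each table $(c_i^t)$ of potential clicks, with expectations over the auction's coins only.

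**DEFINITION 1** ([9]). *The regret of a truthful auction on an instance is*
$$\sum_{t}\operatorname{smax}_i\{\rho_iv_i^t\}-\sum_ip_i(v),$$
*where* $\operatorname{smax}$ *denotes the second largest element. The regret of the auction is the supremum over instances.*

### 2.1 Technical Tools

In a truthful auction, the utility $U_i(b)=\rho_i\langle b_i,x_i(b)\rangle-p_i(b)$ is nonnegative and convex in $b_i$, with subgradient $\rho_ix_i(b)$ [14]. Integrating along a ray gives
$$p_i(b)=\rho_i\Big(\langle b_i,x_i(b)\rangle-\int_0^1\langle b_i,x_i(\tau b_i,b_{-i})\rangle\,d\tau\Big).\tag{1}$$
We use the following converse.

**THEOREM 2** ([2, Theorem 3.1]). *Consider an allocation rule with full notice. Suppose that, for all CTRs, $i$ and $b_{-i}$, there is a convex function of $b_i$ with subgradient $x_i(b)$ at every $b_i$. Then for each $\delta\in(0,1)$ there is a truthful auction, using only observed clicks, whose allocation agrees with the rule with probability at least $1-n\delta$ on every bid profile.*

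That auction charges the bid for each click, less an occasional large rebate.

## 3. MAIN RESULTS

Let $\Lambda=\lceil C\ln(nT)\rceil$, where $C$ is a sufficiently large absolute constant. Our main result is the following construction.

**THEOREM 3.** *Let $L\ge1$ be an integer, and suppose that $\nu=1$ or $L=1$. There is a truthful auction with full notice and regret*
$$O\Big(n\Lambda\,(40\nu\Lambda^3)^{L+1}\;T^{\frac{L+2}{2L+3}}\Big).$$

The next theorem shows that the notice and the averaging over clicks are both necessary. It does not assume scale invariance, non-degeneracy, or that the slot is always filled.

**THEOREM 4.** *Suppose advertiser 1 has CTR 1 and advertiser 2 is new. Every truthful auction with notice $W$ has regret $\Omega(\min\{T^{2/3},T/\sqrt W\})$. Every click-wise truthful auction has regret $\Omega(T^{2/3})$, whatever its notice.*

**COROLLARY 5.**

*(a) For fixed $n$ and one new advertiser, the optimal regret with notice $W$ is $\min\{T^{2/3},T/\sqrt W\}$, up to a factor $\exp(O(\sqrt{\log T\log\log T}))$.*

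*(b) With any number of new advertisers, regret $\tilde O(n^3T/W^{2/5})$ is achievable. With full notice this is $\tilde O(n^3T^{3/5})$.*

PROOF. Cut the horizon into blocks of at most $W$ rounds, and run Theorem 3 afresh in each. All bids for a block arrive before it starts, and the blocks do not interact. So the auction is truthful, even for an advertiser who adapts her bids to the outcomes of earlier blocks.

For (b) take $L=1$. For (a), note that the exponent in Theorem 3 is $\frac12+\frac1{4L+6}$, and take $L=\lceil\sqrt{\ln T/\ln\Lambda}\,\rceil$. If $W<T^{2/3}$, use instead the auction of [9, Theorem 2], which needs no notice and has regret $\tilde O(n^{1/3}T^{2/3})$. The lower bound is Theorem 4. □

## 4. UPPER BOUND ANALYSIS

The auction runs in epochs of doubling length. Until Section 4.4 we consider one epoch. It has a nominal length $M\le T$ and at most $M$ rounds, numbered from 1. Put
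$$\kappa=M^{-1/(2L+3)},\qquad B=\kappa^{L+1}M=\kappa^{-L-2},\qquad H=4\Lambda\kappa,\qquad A=40\nu\Lambda^3 .$$
Here $B=M^{(L+2)/(2L+3)}$ is the regret we aim for. We assume that the epoch is long enough that
$$8\nu\Lambda\kappa\le1.\tag{2}$$

For the worlds $\ell=0,\dots,L$, put
$$\epsilon_\ell=(2\Lambda\kappa)^{L-\ell}H,\qquad R_\ell=\epsilon_\ell M .$$
Let $\mu$ be the probability distribution on worlds with $\mu_{\ell+1}=A\kappa\mu_\ell$, so that $\mu_\ell\le(A\kappa)^\ell$. Finally let $J(\theta)=\lceil\log_2(1/\theta)\rceil$ and $K=J(\kappa^LH)$.

These definitions and (2) give
$$1\le K\le\Lambda-1,\qquad L\le\Lambda,\qquad H\le\tfrac12,\qquad R_\ell\ge1,\qquad \kappa^\ell\epsilon_\ell\ge\kappa^LH\ge2^{-K}.$$

In Sections 4.1 and 4.2 we fix arbitrary *weights* satisfying
$$0<w_{i0}\le\dots\le w_{iK}=:w_i\le1,\qquad w_i-w_{ij}\le2^{-j}.\tag{3}$$
For an established advertiser, every $w_{ij}$ equals $\rho_i$. For a new one, $w_{ij}$ will be an estimate of $\rho_i$ to about $j$ binary digits. All ties are broken by fixed rules.

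### 4.1 Fees

A new advertiser's score is reduced by a fee for each digit of her estimate that is used. The fee is only a deduction from the score, and is not a payment. It falls as she accumulates rounds in which she was near the top *in the next world*.

At each *node* $(\ell,t)$ we define vectors $h,u,j,g,y$, indexed by advertisers, working down from $\ell=L$. We omit the superscript $(\ell,t)$ when it is clear.

The *fee* $h_i$ is 0 for established $i$. For new $i$, let $h_i^{L,t}=H$, and for $\ell<L$ let
$$h_i^{\ell,t}=\min\Big\{H,\ \min_{\emptyset\ne S\subseteq\{1,\dots,t-1\}}\frac{R_\ell+\kappa\sum_{s\in S}y_i^{\ell+1,s}}{|S|}\Big\}.\tag{4}$$
If $i$ is new and her fee is below $H$, her *certificate* $S_i^{\ell,t}$ is a minimizing set. Otherwise the certificate is empty. Her *score* is
$$u_i=\max_{0\le j\le K}\,(w_{ij}b_i^t-jh_i),$$
and $j_i$ is the smallest maximizer. Her *gap* is $g_i=\max_ku_k-u_i$, and $y_i=g_i+h_i$. Clearly
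$$\max\{0,\,w_ib_i^t-Kh_i\}\le u_i\le w_ib_i^t.\tag{5}$$

**LEMMA 6.** *For every new advertiser $i$:*

*(a) $h_i^{\ell,t}$ lies in $[\epsilon_\ell,H]$ and is nonincreasing in $t$.*

*(b) If $S=S_i^{\ell,t}$ is nonempty, then $|S|\ge R_\ell/h_i^{\ell,t}$, and $\kappa y_i^{\ell+1,s}\le h_i^{\ell,t}$ for all $s\in S$.*

*(c) $j_i\le J(h_i)$.*

*(d) For $\ell<L$ we have $g_i^{\ell,t}\le Ky_i^{\ell+1,t}$. If $\nu=1$, we also have $h_i^{\ell,t}\le h_i^{\ell+1,t}$.*

PROOF. Part (a) and the first claim of (b) are immediate from (4). Suppose $\kappa y_i^{\ell+1,s}$ exceeded the fee for some $s\in S$. Then $|S|\ge2$, and deleting $s$ would lower the ratio in (4), a contradiction.

For (c), raising $j$ above $J(h_i)$ gains at most $2^{-J(h_i)}\le h_i$ by (3), and costs at least $h_i$.

For (d), first let $\nu=1$. The other scores are then the same in all worlds, so $g_i$ and $y_i$ are nondecreasing functions of $h_i$. Since $h_i^{L-1,t}\le H$ and $R_\ell\le R_{\ell+1}$, downward induction in (4) gives $h_i^{\ell,t}\le h_i^{\ell+1,t}$. Hence $g_i^{\ell,t}\le g_i^{\ell+1,t}$. If instead $L=1$, then (5) gives $g_i^{0,t}\le g_i^{1,t}+KH\le Ky_i^{1,t}$. □

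Let $\gamma_i^t=\max_kw_kb_k^t-w_ib_i^t$ be the gap without fees. Call the pair $(i,t)$ *close* in world $\ell$ if $8\kappa\gamma_i^t\le h_i^{\ell,t}$.

**LEMMA 7.** *In world $\ell$, the fees of the close pairs sum to at most $Z_\ell:=10\nu\Lambda^2R_\ell$.*

PROOF. Fix a new $i$, a number $\gamma\ge0$ and an integer $1\le m\le M$. We claim that if at least $(L-\ell)m$ rounds $s<t$ have $\gamma_i^s\le\gamma$, then
$$h_i^{\ell,t}\le2\kappa\gamma+2R_\ell/m .$$
For $\ell=L$ this holds because $H=R_L/M$. For $\ell<L$, let $S$ be the last $m$ of these rounds. By downward induction, the claim for $\ell+1$ applies to each $s\in S$. By (5), $y_i\le\gamma_i+\Lambda h_i$ at every node. Therefore
$$h_i^{\ell,t}\le\frac{R_\ell}m+\kappa\gamma+\kappa\Lambda\Big(2\kappa\gamma+\frac{2R_{\ell+1}}m\Big)\le2\kappa\gamma+\frac{2R_\ell}m .$$

Now consider the close rounds of $i$ whose fee lies in a dyadic interval $(\theta,2\theta]$. They have $\gamma_i^t\le\theta/(4\kappa)$. Let $m=\lceil4R_\ell/\theta\rceil\le5R_\ell/\theta$. If there were $Lm+1$ such rounds, the claim would bound the fee of the last one by $\theta$. So there are at most $Lm$, and their fees sum to at most $10LR_\ell$. At most $\Lambda$ dyadic intervals meet $[2^{-K},H]$, and $L\le\Lambda$. □

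Let $i^\circ(t)$ maximize $w_ib_i^t$. The pair $(i^\circ(t),t)$ is always close. By (5) and Lemma 7,
$$\sum_t\Big(\max_iw_ib_i^t-\max_iu_i^{\ell,t}\Big)\le KZ_\ell.\tag{6}$$

### 4.2 The Target Allocation

Exploration comes from a logarithmic barrier. Let
$$F_\ell(u)=\max_{q}\Big\{\langle q,u\rangle+\epsilon_\ell\sum_{i\text{ new}}\ln q_i\Big\},$$
where $q$ ranges over distributions on the advertisers. This function is convex, and a maximizer $q$ is a subgradient.

The optimality conditions give a number $\alpha\ge\max_ku_k$ such that $q_i(\alpha-u_i)$ equals $\epsilon_\ell$ for new $i$ and $0$ for established $i$. Summing over $i$ gives $\alpha-\max_ku_k+\langle q,g\rangle=\nu\epsilon_\ell$. Hence
$$\langle q,g\rangle\le\nu\epsilon_\ell,\qquad q_i\ge\frac{\epsilon_\ell}{g_i+\nu\epsilon_\ell}\ \ (i\text{ new}),\qquad 0\le\max_ku_k-F_\ell(u)\le\nu\Lambda\epsilon_\ell.\tag{7}$$
The last bound uses $q_i\ge1/(M+\nu)$ for new $i$.

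Our potential is
$$\Phi(b)=\sum_{\ell}\mu_\ell\sum_t\psi^{\ell,t},\qquad \psi^{\ell,t}=\tfrac12\max_ku_k^{\ell,t}+\tfrac12F_\ell(u^{\ell,t}).$$
It is not obviously convex, because the fees depend on earlier bids. We prove convexity by exhibiting a subgradient.

Working upward from $\lambda^{0,t}=0$, define
$$a^{\ell,t}=\tfrac12q+\lambda+\big(\tfrac12-\|\lambda\|_1\big)e_{i^*},\qquad \beta_i^{\ell,t}=j_ia_i+\lambda_i,\qquad \lambda_i^{\ell+1,s}=\frac1A\sum_{t:\ s\in S_i^{\ell,t}}\frac{\beta_i^{\ell,t}}{|S_i^{\ell,t}|}.$$
Here $e_{i^*}$ is the unit vector of the highest scorer at the node. The vector $\lambda$ is the correction described in Section 1.1. An advertiser who relies on a certificate in one world receives a share of its rounds in the next world. We first check that these shares fit.

**LEMMA 8.** *At every node $\|\lambda\|_1\le\frac12$. In particular, $a$ is a probability vector, and $a\ge q/2+\lambda$.*

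PROOF. We prove this by induction on $\ell$, together with
$$\sum_t\langle\lambda^{\ell,t},y^{\ell,t}\rangle\le\Lambda R_\ell .$$
Both statements are trivial for $\ell=0$. Assume them for some $\ell<L$.

By (5), $\gamma_i^t\le g_i+\max_kw_kb_k^t-\max_ku_k$. Also $\langle a,g\rangle=\frac12\langle q,g\rangle+\langle\lambda,g\rangle$. So (6) and (7) give
$$\sum_t\langle a,\gamma^t\rangle\le\tfrac12\nu R_\ell+\Lambda R_\ell+KZ_\ell\le\Lambda Z_\ell .$$
We have $\beta\le\Lambda a$, and every pair that is not close has $h_i<8\kappa\gamma_i^t$. By Lemma 7 and (2),
$$\sum_t\langle\beta,h\rangle\le\Lambda\big(Z_\ell+8\kappa\Lambda Z_\ell\big)\le2\Lambda Z_\ell=\tfrac12AR_\ell .$$
The two parts of Lemma 6(b) now give
$$\|\lambda^{\ell+1,s}\|_1\le\frac{\sum_t\langle\beta,h\rangle}{AR_\ell}\le\frac12,\qquad \sum_s\langle\lambda^{\ell+1,s},y^{\ell+1,s}\rangle\le\frac{\sum_t\langle\beta,h\rangle}{A\kappa}\le\frac{R_\ell}{2\kappa}=\Lambda R_{\ell+1}.\qquad\square$$

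The *target allocation* is
$$\bar x_i^t(b)=\sum_\ell\mu_\ell\,a_i^{\ell,t}\,\frac{w_{i,j_i^{\ell,t}}}{w_i}.$$
It is nonnegative, and $\sum_i\bar x_i^t\le1$. Let $V(b)=\sum_t\max_iw_ib_i^t$ and $D=2\Lambda A^{L+1}B$.

**LEMMA 9.** *For all bid profiles $b$ and $b'$,*
$$\Phi(b')-\Phi(b)\ge\sum_iw_i\langle\bar x_i(b),\,b_i'-b_i\rangle\qquad\text{and}\qquad V(b)-D\le\Phi(b)\le V(b).$$

PROOF. Hold $q,a,\beta,\lambda,j$ and the certificates at their values under $b$. Write $\Delta$ for the change in a quantity from $b$ to $b'$. At any node,
$$\psi-\langle\lambda,y\rangle=\Big[\tfrac12F_\ell(u)+\big(\tfrac12-\|\lambda\|_1\big)\max_ku_k+\langle\lambda,u\rangle\Big]-\langle\lambda,h\rangle .$$
By Lemma 8 the bracket is convex in $u$, with subgradient $a\ge0$. Moreover $\Delta u_i\ge w_{ij_i}\Delta b_i^t-j_i\Delta h_i$. Hence
$$\Delta\psi\ge\sum_ia_iw_{ij_i}\Delta b_i^t+\langle\lambda,\Delta y\rangle-\langle\beta,\Delta h\rangle.\tag{8}$$

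A certificate $S$ for $b$ is still a candidate in (4) under $b'$. So $\Delta h_i^{\ell,t}\le\frac\kappa{|S|}\sum_{s\in S}\Delta y_i^{\ell+1,s}$ if $S$ is nonempty, and $\Delta h_i^{\ell,t}\le0$ otherwise. By the definitions of $\lambda$ and $\mu$, for $\ell<L$,
$$\mu_\ell\sum_t\langle\beta^{\ell,t},\Delta h^{\ell,t}\rangle\le\mu_{\ell+1}\sum_s\langle\lambda^{\ell+1,s},\Delta y^{\ell+1,s}\rangle .$$
Multiply (8) by $\mu_\ell$ and sum over all nodes. Since $\lambda^{0,t}=0$ and $\Delta h^{L,t}=0$, the last two terms contribute a nonnegative total. This proves the first claim.

By (5), (6) and (7),
$$0\le V(b)-\sum_t\psi^{\ell,t}\le KZ_\ell+\nu\Lambda R_\ell\le AR_\ell/4 .$$
Finally, $\mu_\ell R_\ell\le4\Lambda B\,A^\ell(2\Lambda)^{L-\ell}$, and these terms sum to at most $8\Lambda A^LB$. □

### 4.3 Reaching the Target with Observed Clicks

The target depends on all the weights, and the auction will usually know only the coarser ones. The next lemma says how many each world needs.

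**LEMMA 10.** *Fix $\ell$ and $t$. For each new $i$, change the weights $w_{ij}$ with $j>J(\kappa^\ell h_i^{\ell,t})$ in any way that preserves (3). Then, for every $s\le t$, the vectors $h,j,a$ at node $(\ell,s)$ do not change. If $\ell<L$, neither does $y^{\ell+1,s}$.*

PROOF. If $\ell=L$, no weight may be changed.

Suppose $L=1$ and $\ell=0$. The weights up to index $J(H)$ are kept, so by Lemma 6(c) no score in world 1 changes. Hence no fee in world 0 changes. By Lemma 6(a,c), the scores and the indices $j_i$ in world 0 are unchanged up to round $t$. Since $\lambda^{0,s}=0$, this suffices.

It remains to treat $\nu=1$. Drop the index $i$ and let $\theta=2^{-J(\kappa^\ell h^{\ell,t})}$. Call a node *coarse* if its fee is at least $\theta$. We claim that a node that is coarse under either set of weights has the same fee, certificate, scores and index $j$ under both.

We argue by downward induction on the world $k$. Fees in world $L$ are constant. If $(k,s)$ is coarse and $k<L$, then by Lemma 6(a,d) so is every $(k+1,s')$ with $s'\le s$. The inputs to (4) therefore agree, and so do the fee and the certificate. In both cases, the scores and $j$ then agree by Lemma 6(c).

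Call $(k,s)$ *safe* if $\kappa^kh^{k,s}\ge\theta$. Safe nodes are coarse, so this notion is the same for both sets of weights. Suppose $(k,s)$ is safe, and $s\in S^{k-1,s'}$ under either set. Lemma 6(b) gives
$$h^{k-1,s'}\ge\kappa y^{k,s}\ge\kappa h^{k,s},$$
so $(k-1,s')$ is safe too. Thus only safe nodes contribute to $\lambda$ at a safe node. By upward induction on $k$, the vectors $\lambda,a,\beta$ agree at all safe nodes. For $s\le t$, the node $(\ell,s)$ is safe and the node $(\ell+1,s)$ is coarse. □

**The weights.** Give each new advertiser a *tape* of independent Bernoulli($\rho_i$) bits for this epoch. Each impression made for the epoch reveals the next bit as its click. This generates the same distribution of clicks as the model.

Fix a new advertiser and drop her index. Put
$$N_j=\max\{\Lambda4^j,\lceil B\rceil\},\qquad \pi_j=\frac B{\Lambda N_j},\qquad r_j(p)=\sqrt{\Lambda p/N_j}.$$
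Let $\hat\rho_j$ be the mean of the first $N_j$ bits, and let $\underline\rho_j=\hat\rho_j-r_j(\hat\rho_j)/4$. Set $w_0=\max\{\underline\rho_0,\Lambda/B\}$. For $j\ge1$, let $w_j$ be the point nearest to $\underline\rho_j$ in the interval
$$\big[\,w_{j-1},\ w_{j-1}+\min\{2^{-j},\ \pi_jw_{j-1}/2\}\,\big].\tag{9}$$
Then $w_j$ depends only on the first $N_j$ bits. Since $B\ge1/\kappa\ge\Lambda$, condition (3) holds for *every* tape.

**LEMMA 11.** *With probability at least $1-1/T$, every advertiser has $|w_i-\rho_i|\le4\Lambda^2B/M$.*

PROOF. Fix a new advertiser and let $\eta=4\Lambda^2/B$. First suppose $\rho\ge\Lambda/B$, and write $r_j=r_j(\rho)\le\min\{\rho,2^{-j}\}$. By the Chernoff bound, $|\hat\rho_j-\rho|\le r_j/8$ except with probability $2e^{-\Lambda/192}$. Assume this for all $j$. Then $\rho-r_j/2\le\underline\rho_j\le\rho$, and so $\rho/2\le w_j\le\rho$.

We show that $e_j:=\rho-w_j$ is at most $\max\{r_j/2,\eta\}$. This is clear if $j=0$ or $e_{j-1}\le\eta$. Otherwise $\eta<e_{j-1}\le r_{j-1}/2\le2^{-j}$, and
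$$e_{j-1}\le\frac{r_{j-1}^2}{4\eta}\le\frac{\Lambda\rho}{\eta N_j}=\frac{\pi_j\rho}4\le\frac{\pi_jw_{j-1}}2 .$$
So the interval (9) contains $\rho$, and $w_j\ge\underline\rho_j$, as required.

If $\rho<\Lambda/B$, comparison with a tape of mean $\Lambda/B$ gives $\hat\rho_j\le2\Lambda/B$, with the same failure probabilities. Then $|w_K-\rho|\le\eta$.

Both $2^{-K}$ and $\eta$ are at most $4\Lambda^2B/M$, the latter because $B^2\ge M$. A union bound completes the proof. □

**The procedure.** The epoch is run in three steps.

*Step 1: audition.* Draw a world $\ell$ from $\mu$. Independently, draw a depth $d$ that equals $k$ with probability $\pi_k$ for $1\le k\le K$, and equals 0 otherwise. This is possible because $\pi_k\le1/\Lambda$. Before the epoch begins, show each new advertiser $\max\{N_{J(\kappa^\ell H)},N_d\}$ times.

*Step 2: thinning.* In round $t$ we aim to show $i$ with probability $z_i^t=a_i^{\ell,t}\phi_i$. Writing $j=j_i^{\ell,t}$, we take $\phi_i=1$ if $d\le j$, and otherwise
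$$\phi_i=1-\frac{w_{ij}}{\pi_d}\Big(\frac1{w_{i,d-1}}-\frac1{w_{id}}\Big).$$
By (9), $\frac12\le\phi_i\le1$. The average over $d$ telescopes to $\mathbb E_d[\phi_i]=w_{ij}/w_i$.

*Step 3: reservations.* For new $i$ and $\ell<L$, put
$$\sigma_i^t=\frac{\epsilon_\ell}{4\Lambda\,y_i^{\ell+1,t}},$$
and put $\sigma_i^t=0$ in all other cases. In the former case $\nu\epsilon_\ell\le\epsilon_{\ell+1}\le y_i^{\ell+1,t}$. So Lemma 6(d), (7) and Lemma 8 give $\sigma_i^t\le q_i/4\le z_i^t$.

Draw a 0/1 matrix $\xi$ with mean $\sigma$ such that, for all $i$ and $t$,
$$\sum_k\xi_k^t\le1,\qquad\sum_{s\le t}\xi_i^s\ge\Big\lfloor\sum_{s\le t}\sigma_i^s\Big\rfloor.\tag{10}$$
This is done as follows.

- If $\nu=1$, draw $\zeta$ uniformly from $[0,1)$, and let the prefix sums of $\xi_i$ be $\lfloor\zeta+\sum_{s\le t}\sigma_i^s\rfloor$.
- If $\nu>1$, then $L=1$, and by Lemma 6(c) the audition determines all of $\sigma$. The constraints (10) are indexed by two laminar families, so they form a totally unimodular system (see [6]). Hence $\sigma$ is an average of 0/1 solutions, and we draw one of them.

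If $\xi_i^t=1$, show $i$ in round $t$. If nobody has reserved round $t$, show $i$ with probability $(z_i^t-\sigma_i^t)/(1-\sum_k\sigma_k^t)$, and leave the slot empty with the remaining probability.

**LEMMA 12.** *The procedure can be run using only observed clicks. Conditionally on the tapes, it shows $i$ in round $t$ with probability exactly $\bar x_i^t(b)$. The audition takes at most $M/2$ rounds, and at most $2\nu A^LB$ in expectation.*

PROOF. Given the tapes, $\ell$ and $d$, the probability of showing $i$ is $z_i^t$. Averaging over $d$ and $\ell$ gives $\bar x_i^t$.

Next, let $i$ be new and $h=h_i^{\ell,t}$. We claim that at least $N_{J(\kappa^\ell h)}$ bits of her tape are revealed before round $t$, with certainty. If $h=H$, the audition ensures this. Otherwise, Lemma 6(b) gives
$$\sum_{s<t}\sigma_i^s\ge\frac{R_\ell}h\cdot\frac{\kappa\epsilon_\ell}{4\Lambda h}=\frac{\kappa M(\kappa^\ell\epsilon_\ell)^2}{4\Lambda(\kappa^\ell h)^2}\ge\frac{4\Lambda}{(\kappa^\ell h)^2}\ge\Lambda4^{J(\kappa^\ell h)}.$$
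Here we used $\kappa^\ell\epsilon_\ell\ge4\Lambda\kappa^{L+1}$ and $\kappa^{2L+3}M=1$. The last quantity is an integer, so by (10) she has had at least that many reserved impressions. The audition gave her at least $\lceil B\rceil$. This proves the claim.

By Lemma 10, the unrevealed bits therefore have no effect on $a$, $j$ or $\sigma$ up to round $t$. The weights that appear in $\phi_i$ are known from the audition. So the auction may replace all unrevealed bits by zeros, and it will make the same decision in round $t$.

Finally, $\Lambda4^K\le\kappa M/(4\Lambda)$ and $\lceil B\rceil\le2\kappa^2M$, so $\nu N_K\le M/2$ by (2). The expected audition of one advertiser has length at most
$$\lceil B\rceil+\sum_\ell(A\kappa)^\ell\frac{4\Lambda}{(\kappa^\ell H)^2}+\sum_{k\ge1}\pi_kN_k\le2B+A^LB+B\le2A^LB.\qquad\square$$

### 4.4 Truthfulness and Revenue

PROOF OF THEOREM 3. For $M=1,2,4,\dots$, the epoch of nominal length $M$ consists of rounds $M,\dots,\min\{2M-1,T\}$. Call it *active* if it satisfies (2). Draw the worlds and depths of all active epochs independently at the start.

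Hold each audition in the last rounds of the preceding epoch, where it fits by Lemma 12. The remaining rounds of an epoch are *live*. Run the procedure on the live rounds of each active epoch, and leave the live rounds of other epochs empty.

The live rounds of an epoch are determined by the draws for the next epoch. They are thus independent of the bids, and of the epoch's own draws and tapes. Conditionally on the live rounds and the tapes, Lemmas 9 and 12 show that advertiser $i$'s allocation in the epoch is a subgradient of the convex function $\Phi/w_i$. Auditions do not depend on the bids, so they contribute the gradient of a linear function.

Summing and averaging, we see that Theorem 2 applies. Take $\delta=1/(n^2T)$. The resulting auction is truthful. By (1), its revenue is within 2 of the value that (1) assigns to our rule, so it suffices to bound that value.

Formula (1) is linear in the allocation and assigns zero to auditions. Fix an active epoch, its live rounds and its tapes. Their contribution is $\sum_i(\rho_i/w_i)P_i$, where
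$$P_i=w_i\langle b_i,\bar x_i(b)\rangle-\Phi(b)+\Phi(0,b_{-i}).$$
Lemma 9 gives three facts:
$$0\le P_i\le w_i\|\bar x_i(b)\|_1,$$
$$\sum_iw_i\langle b_i,\bar x_i(b)\rangle\ge\Phi(b)-\Phi(0)\ge V(b)-D,$$
$$\Phi(b)-\Phi(0,b_{-i})\le V(b)-V(0,b_{-i})+D .$$
The last two yield
$$\sum_iP_i\ge V(b)-\sum_i\big(V(b)-V(0,b_{-i})\big)-(n+1)D=\sum_t\operatorname{smax}_i\{w_ib_i^t\}-(n+1)D .$$

Let $e=\max_i|w_i-\rho_i|$. By the first fact, the factors $\rho_i/w_i$ change $\sum_iP_i$ by at most $Me$. Replacing $w$ by $\rho$ changes the sum of second maxima by at most $Me$. By Lemma 11, $\mathbb E[Me]\le4\Lambda^2B+1$. Each audition round loses at most 1. So an active epoch, together with its audition, has expected regret $O(n\Lambda A^{L+1}B)$.

An inactive epoch violates (2), and loses at most $M=B\kappa^{-L-1}\le(8\nu\Lambda)^{L+1}B$. Since $B=M^{(L+2)/(2L+3)}$ grows by a factor of at least $\sqrt2$ per epoch, summing over epochs proves the theorem. □

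## 5. LOWER BOUND

Throughout this section $\rho_1=1$, and advertisers $3,\dots,n$ bid zero and hence pay zero in expectation.

### 5.1 Constraints from Limited Notice

A truthful auction can remember an advertiser's bids only as far back as it can see ahead. Fix the bids of advertiser 1 and a CTR $\rho_2>0$. Write $U(b)$ and $x^t(b)$ for the utility and allocation of advertiser 2, as functions of her own bids. Let $b^{[t]}$ be $b$ with the bids in rounds $s\le t-W$ replaced by zero.

**LEMMA 13.** *If $U$ is differentiable at an interior point $b$, then $x^t(b^{[t]})=x^t(b)$ for all $t$. For a click-wise truthful auction with any notice, the same holds with $W=1$ in the definition of $b^{[t]}$.*

PROOF. Raise the bids from zero one at a time, starting with the last. This gives $U(b)=\sum_sG_s(b)$, where
$$G_s(b)=\int_0^{b^s}\rho_2\,x^s(0,\dots,0,z,b^{s+1},\dots,b^T)\,dz .$$
With notice $W$, the term $G_s$ depends only on $b^s,\dots,b^{s+W-1}$. So no term involves both round $t$ and a round $s\le t-W$. The restrictions of $U$ to the lines through $b$ and $b^{[t]}$ in direction $t$ therefore differ by a constant. They have the same unique subgradient at $b^t$, which proves the first claim.

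For a click-wise truthful auction it suffices to show that $G_s$ depends on $b^s$ alone. Fix a click table $c$. Let $G_s^c$ be the same integral with the integrand replaced by $c_2^s$ times the probability of showing advertiser 2 given $c$. Then $G_s=\mathbb E_c[G_s^c]$.

Let $c'$ be $c$ with her clicks after round $s$ erased. This cannot affect round $s$, so
$$G_s^c(b)=U_{c'}(0,\dots,0,b^s,b^{s+1},\dots)-U_{c'}(0,\dots,0,0,b^{s+1},\dots),$$
where $U_{c'}$ is her utility given $c'$. Her click vector is a subgradient of $U_{c'}$, and it vanishes after round $s$. So $U_{c'}$ does not depend on the later bids. □

### 5.2 Tied Instances

As in [9, Section 6], we use instances in which the two advertisers tie, so that the Vickrey revenue is the whole welfare.

PROOF OF THEOREM 4. Let $R>0$ bound the regret, and put $\delta=32R/T$. We may assume $\delta\le1/16$, since otherwise $R=\Omega(T)$. Let $\rho^\pm=\frac12\pm\delta$.

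If $v_1^t=\rho_2v_2^t$ for all $t$, then the revenue is at most the benchmark minus $U_1+U_2$. So in such an instance each utility is at most $R$.

Let advertiser 1 bid $\frac14$ in every round. Convex functions are differentiable almost everywhere. So we may choose $b\in[\frac12-\frac\delta4,\frac12+\frac\delta4]^T$ at which $U$ is differentiable under both $\rho^+$ and $\rho^-$. For every $t$,
$$\rho^-b^t\le\tfrac14-\tfrac\delta4,\qquad\tfrac14+\tfrac\delta4\le\rho^+b^t\le\tfrac5{16}.$$
Let $X_i^\pm$ be the expected number of impressions of advertiser $i$ at these bids under $\rho^\pm$.

Under $\rho^-$, advertiser 2 ties if her value is always $1/(4\rho^-)$. Her option of bidding any $b'$ instead shows that
$$R\ge\sum_t\big(\tfrac14-\rho^-b'^{\,t}\big)\,x^t(b';\rho^-).\tag{11}$$
Taking $b'=b$ gives $X_2^-\le4R/\delta=T/8$.

Under $\rho^+$, advertiser 1 ties if her values are $\rho^+b^t$. Her option of bidding $\frac14$ gives $X_1^+\le T/8$ in the same way. At the bids $(\frac14,b)$ under $\rho^+$, the benchmark is $T/4$ and the revenue is at most the welfare. Hence
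$$\tfrac14T-R\le\tfrac14X_1^++\tfrac5{16}X_2^+ .$$
Since $R\le T/512$, this gives $X_2^+\ge5T/8$.

So some round $t$ has $x^t(b;\rho^+)-x^t(b;\rho^-)\ge\frac12$. By Lemma 13, the same holds at $b^{[t]}$.

Now apply (11) to $b'=b^{[t]}$. Under $\rho^-$, advertiser 2 receives at most $4R$ expected impressions in the rounds where she bids zero. She therefore receives at most $4R+W$ before round $t$. The Kullback–Leibler divergence between one click under $\rho^-$ and one under $\rho^+$ is at most $10\delta^2$. The chain rule and Pinsker's inequality give
$$\tfrac12\le10\delta^2(4R+W).$$
Thus $R^2(4R+W)=\Omega(T^2)$, which is the first claim. For a click-wise truthful auction, Lemma 13 lets us run the same argument with $W=1$. □

## 6. EXTENSIONS AND OPEN PROBLEMS

The bound of Theorem 3 also holds for the loss in welfare, measured against the best advertiser in each round. This follows from Lemma 11 and the inequality $\sum_iw_i\langle b_i,\bar x_i\rangle\ge V(b)-D$ of Section 4.4.

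The main open problem is the exponent under full notice when two or more advertisers are new. The case $\nu=1$ is special in Lemmas 6(d) and 10. In general, the correction owed to one advertiser today depends on whether she will later beat a rival who has not yet been shown. In our construction only the last world knows enough to decide this.

We have not optimized the dependence on $n$ or the logarithmic factors, and the factor $T^{o(1)}$ in Corollary 5 may be reducible to a polylogarithm. Our payments also inherit the rare, large rebates of [2]. It would be interesting to obtain the same rates with nonnegative payments.
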